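# The Limit Law of Symmetric Rank-One Curvature Models Built from Mini-Batch Secants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quasi-Newton SQCQP method of Tiwari and Ansary, the symmetric rank-one (SR1) model of the objective receives only mini-batch gradient differences. This paper determines what such a model converges to when the secant directions are random. For Gaussian secant pairs, in every dimension, the SR1 recursion is a reversible Markov chain with an explicit stationary density. Every directional curvature then has an exact Cauchy law, which averaging over iterations leaves unchanged. With isotropic noise in dimension $n$, the matrix error is of order $n$ times the noise level. For actual mini-batch secants, the same Cauchy spectrum is obtained as $n\to\infty$ under an arbitrary rule for skipping updates. Over a superpolynomial horizon, every such safeguard therefore either accepts only $O(n)$ updates or produces a heavy-tailed spectrum with an explicit fraction of negative eigenvalues, even for convex least squares. A norm cap on the scale of the Hessian forces the first outcome.

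## 1 Introduction

Quasi-Newton methods recover curvature from gradient differences. The SR1 update is a common choice in nonconvex and constrained optimization because it can represent indefinite Hessians. With exact gradients, its matrices converge to the Hessian along convergent iterates with uniformly linearly independent steps [3]. Superlinear rates are known in several settings [4, 5]. With random directions, the Hessian of a quadratic is recovered after $n$ updates [6].

In finite-sum problems, gradient differences are usually computed on mini-batches. SR1 has been used in machine learning with both sampled directions [7] and optimization steps [8]. Existing treatments of noisy secants include convergence to a noise-dependent neighbourhood for a modified BFGS method [9] and Bayesian interpretations of secant updates [10]. For unbiased Hessian estimates, averaging over iterations removes the noise [11]. None of these results identifies the distribution of a noisy SR1 matrix, and I am not aware of one that does.

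The sequential quadratically constrained quadratic programming (SQCQP) method of Tiwari and Ansary [1] makes this question concrete. It uses the PAGE gradient estimator [2] and omits the objective SR1 update at every full-gradient refresh. The objective model thus never receives an exact secant. It is protected by an angle test and a boundedness test, and the analysis assumes that it stays bounded. **What does SR1 learn from these secants, and can skipping updates control the result?**

The question is answered here for random secant directions, the setting in which noiseless SR1 is exact after $n$ updates. Directions returned by the subproblems of [1] depend on the current matrix and are not covered. There are three contributions.

1. For Gaussian pairs, SR1 is shown to be reversible, and its limit law is computed for arbitrary step and noise covariances (Theorem 4.1).
2. Its directional curvatures, and all their time averages, are shown to be exactly Cauchy (Theorem 4.2). In the isotropic case, the size of the error and the threshold for positive definiteness are determined up to constants (Proposition 4.1).
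3. The resulting spectrum is shown to be universal in high dimension, for actual mini-batches and every skipping rule (Theorem 4.3).

Several ingredients come from random matrix theory. The isotropic case of the limit law is the Cauchy, or Lorentzian, ensemble [12, 13]. Its unitary form is a circular ensemble, and rank-one perturbations of those ensembles are studied in [17]. Averaging a holomorphic function over a phase is a known route to Cauchy laws [14, 15], and Cauchy-distributed averages of dependent variables appear in [16]. The new results are the connection with SR1, the reversibility identity, and the universality theorem under arbitrary skipping.

Section 2 fixes notation, and Section 3 rewrites the recursion in unitary coordinates. Section 4 contains the main results and their proofs. Section 5 evaluates them for least squares, and Section 6 lists open questions.

## 2 Preliminaries and Problem Formulation

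Let $f=N^{-1}\sum_{\ell=1}^N F_\ell$, where $F_\ell$ is quadratic with Hessian $H_\ell\in\mathbb S^n$, and put $H=\nabla^2f$. Both objectives tested in [1] have this form. For a step $s$ and a batch $\mathcal B$ of size $b$, the PAGE correction supplies the secant
$$
y=\frac1b\sum_{\ell\in\mathcal B}\bigl[\nabla F_\ell(x+s)-\nabla F_\ell(x)\bigr]=Hs+\xi. \tag{1}
$$
Suppose that $s\sim\mathcal N(0,I/n)$ and that the batch is sampled independently, uniformly and with replacement. Then $s$ and $\xi$ are centred and uncorrelated, with covariances
$$
\Sigma=\frac In,\qquad \Omega=\frac{\Gamma^2}{n},\qquad\text{where}\quad
\Gamma=\Bigl(\frac1{bN}\sum_{\ell=1}^N(H_\ell-H)^2\Bigr)^{1/2}. \tag{2}
$$

The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *contraction* is a matrix of spectral norm at most one. The transpose is $\top$, and the conjugate transpose is $*$. The empirical eigenvalue distribution of $G\in\mathbb S^n$ is $\mu_G$. The law $\mathrm{Cau}(h,\gamma)$ has density $\gamma/[\pi((x-h)^2+\gamma^2)]$.

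**Definition 2.1 (Noise scale).** For $\Sigma,\Omega\succ0$, the noise scale $\Gamma$ is the unique positive definite solution of $\Gamma\Sigma\Gamma=\Omega$. This agrees with (2).

**Definition 2.2 (Broadened spectrum).** Let $h_j+i\gamma_j$, $j=1,\dots,n$, be the eigenvalues of $H+i\Gamma$. The broadened spectrum is
$$
\nu=\frac1n\sum_{j=1}^n\mathrm{Cau}(h_j,\gamma_j).
$$

Testing against a unit eigenvector gives $|h_j|\le\|H\|$ and $\lambda_{\min}(\Gamma)\le\gamma_j\le\|\Gamma\|$. The measure $\nu$ is determined by
$$
\int\frac{d\nu(x)}{x+\zeta}=\frac1n\operatorname{tr}(H+i\Gamma+\zeta I)^{-1},\qquad \operatorname{Im}\zeta>0. \tag{3}
$$

The following published results are used.

**(F1) Doob's theorem [18].** Let a Markov kernel $P$ on a Euclidean space have an invariant probability $\Pi$. Suppose that, for some $m$, all the measures $P^m(x,\cdot)$ are equivalent. Then $\Pi$ is the only invariant probability, and $P^k(x,\cdot)\to\Pi$ in total variation for every $x$.

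**(F2) Circular ensembles [19, 20].** The ensembles COE and CUE consist of $n$ points on the unit circle with density proportional to $\prod_{j<l}|z_j-z_l|^\beta$, for $\beta=1$ and $\beta=2$ respectively. Alternate points of the union of two independent COE samples form a CUE sample. The number of CUE points in an arc is distributed as a sum of independent Bernoulli variables.

**(F3) Matrix Bernstein inequality [21].** Let $Z_l\in\mathbb S^n$ be independent and centred, with $\|Z_l\|\le R$ and $\|\sum_l\mathbb EZ_l^2\|\le V$. Then
$$
\mathbb P\Bigl(\bigl\|\textstyle\sum_l Z_l\bigr\|\ge t\Bigr)\le2n\exp\bigl(-t^2/(2V+2Rt/3)\bigr).
$$

**(F4) Hanson–Wright inequality [22].** If $s\sim\mathcal N(0,I/n)$, $\|B\|\le R$ and $0<\delta\le R$, then, for an absolute constant $c>0$,
$$
\mathbb P\bigl(|s^\top Bs-n^{-1}\operatorname{tr}B|>\delta\bigr)\le2\exp(-cn\delta^2/R^2).
$$

## 3 The Secant Recursion and Its Unitary Form

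The curvature recursion of [1] is considered with its safeguards left arbitrary.

> **Algorithm 1 (SR1 with noisy secants).** Choose $G^0\in\mathbb S^n$. For $k=0,1,\dots$:
>
> 1. Receive $s^k$ and $y^k=Hs^k+\xi^k$, and set $v^k=y^k-G^ks^k$.
> 2. Either *skip*, setting $G^{k+1}=G^k$, or *accept*, setting
> $$G^{k+1}=G^k+\frac{v^k(v^k)^\top}{(v^k)^\top s^k}.$$

Acceptance requires a nonzero denominator. The decision may depend in any way on past and current data and on auxiliary randomness. This includes PAGE refreshes, angle tests and norm caps. The recursion is *unsafeguarded* if it accepts whenever the denominator is nonzero. The number of updates accepted before iteration $k$ is $J_k$. Rescaling a pair $(s^k,y^k)$ does not change the update.

Since $G^k$ can be very large, bounded coordinates are useful. Define
$$
X=\Gamma^{-1/2}(G-H)\Gamma^{-1/2},\qquad S=(X-iI)(X+iI)^{-1},\qquad p=\Gamma^{-1/2}\xi+i\Gamma^{1/2}s.
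$$
The matrix $S$ is symmetric and unitary, and
$$
G=H+i\,\Gamma^{1/2}(I+S)(I-S)^{-1}\Gamma^{1/2}. \tag{4}
$$

**Lemma 3.1 (Unitary form).** *Put $w=\bar p-Sp$. Then $w=0$ if and only if $v=0$. At an accepted update, $p^\top w\ne0$ and*
$$
S^+=S+\frac{ww^\top}{p^\top w}. \tag{5}
$$

*Proof.* Direct expansion gives $(X+iI)w=2i\,\Gamma^{-1/2}v$, which proves the first claim.

At an accepted update, $X^+-X$ has rank one. Since $S=I-2i(X+iI)^{-1}$, the matrix $S^+-S$ is complex symmetric of rank one. The secant equation $G^+s=y$ gives
$$
(X^++iI)\Gamma^{1/2}s=p,\qquad (X^+-iI)\Gamma^{1/2}s=\bar p.
$$
Hence $S^+p=\bar p$, so $(S^+-S)p=w\ne0$. It follows that $S^+-S=c\,ww^\top$ with $c\,w^\top p=1$. ∎

## 4 Convergence Analysis

Two hypotheses are used separately. The first gives exact results in every dimension.

**Assumption 1 (Gaussian pairs).** The vectors $s^k\sim\mathcal N(0,\Sigma)$ and $\xi^k\sim\mathcal N(0,\Omega)$ are all independent, and $\Sigma,\Omega\succ0$.

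This is exact for Gaussian probing with independent additive Gaussian errors. For mini-batches, it matches the first two moments of $(s,\xi)$. The second hypothesis concerns a sequence of problems with $n\to\infty$ and covers mini-batches themselves.

**Assumption 2 (Concentrated pairs).** There is a constant $K\ge1$, independent of $n$, such that the following hold.

- **(U1)** The matrices $H,\Sigma,\Omega$ are deterministic, $\|H\|\le K$, and the eigenvalues of $n\Sigma$ and $n\Omega$ lie in $[K^{-1},K]$.
- **(U2)** Let $\mathcal F_k$ be the history before $z^k=(s^k,\xi^k)$ is drawn. For each $\delta>0$, all $n\ge n_0(\delta)$, all $k$, and every $\mathcal F_k$-measurable real $2n\times2n$ contraction $B$,
$$
\mathbb P\Bigl(\bigl|(z^k)^\top Bz^k-\operatorname{tr}\bigl(B\operatorname{diag}(\Sigma,\Omega)\bigr)\bigr|>\delta\Bigm|\mathcal F_k\Bigr)\le e^{-2n^{1/6}}.
$$

### 4.1 Reversibility and the Stationary Law

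**Theorem 4.1 (Limit law).** *Under Assumption 1, the unsafeguarded recursion is reversible with respect to the probability measure*
$$
\Pi(dG)\ \propto\ \det\bigl(\Sigma^{-1}+(G-H)\Omega^{-1}(G-H)\bigr)^{-(n+1)/2}\,dG.
$$
*This is its only invariant probability, and the law of $G^k$ converges to $\Pi$ in total variation for every $G^0$.*

*Suppose instead that updates are skipped independently with probability $p_{\rm ref}$, and also whenever the candidate leaves a fixed set $\mathcal K$ of positive measure. Then the recursion on $\mathcal K$ is reversible with respect to $\Pi(\cdot\mid\mathcal K)$.*

*Proof.* Write $E=G-H$, $M(E)=\Sigma^{-1}+E\Omega^{-1}E$ and $\varpi(E)=\det M(E)^{-(n+1)/2}$. The letter $c$ denotes positive constants depending only on $n,\Sigma,\Omega$.

*Integrability.* One has $M(E)\succeq c(I+E^2)$. Under the measure $\det(I+E^2)^{-(n+1)/2}dE$, the eigenvalues $x_j=\tan\theta_j$ are distributed proportionally to
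$$
\prod_{j<l}|x_j-x_l|\prod_j(1+x_j^2)^{-(n+1)/2}\,dx=\prod_{j<l}|\sin(\theta_j-\theta_l)|\,d\theta. \tag{6}
$$
This has finite mass, so $\varpi$ is integrable.

*Transition kernel.* The denominator $v^\top s$ is nonzero almost surely. For fixed $s$, write $v=t(u^\top s)u$ with $\|u\|=1$ and $t\in\mathbb R$. Then
$$
E^+=E+tuu^\top,\qquad \xi=E^+s,\qquad d\xi=\tfrac12|t|^{n-1}|u^\top s|^n\,dt\,du.
$$
The density of $(t,u)$ is therefore
$$
c|t|^{n-1}\int|u^\top s|^ne^{-s^\top M(E^+)s/2}\,ds
=c|t|^{n-1}\,\frac{\bigl(u^\top M(E^+)^{-1}u\bigr)^{n/2}}{\det M(E^+)^{1/2}}.
$$
Let $\Delta(E,u)$ be the determinant of the quadratic form $M(E)$ restricted to $u^\perp$. Cramer's rule gives $u^\top M(E^+)^{-1}u=\Delta(E^+,u)/\det M(E^+)$. Moreover, $E^+x=Ex$ for $x\perp u$, so $\Delta(E^+,u)=\Delta(E,u)$. The density of $(t,u)$ is thus
$$
c\,|t|^{n-1}\Delta(E,u)^{n/2}\,\varpi(E+tuu^\top). \tag{7}
$$

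*Detailed balance.* After multiplication by $\varpi(E)$, expression (7) is invariant under the involution
$$
(E,t,u)\mapsto(E+tuu^\top,-t,u).
$$
This map preserves $dE\,dt\,du$ and exchanges $E$ with $E^+$, which proves reversibility. Multiplying by $(1-p_{\rm ref})\mathbf 1_{\mathcal K}(G)\mathbf 1_{\mathcal K}(G^+)$ keeps the symmetry, and skipped moves lie on the diagonal. This proves the last assertion.

*Convergence.* Expression (7) is positive for $t\ne0$. Hence $P(E,\cdot)$ is equivalent to the law of $E\pm gg^\top$, where $g$ is standard Gaussian and the sign is random. By induction, $P^{2n}(E,\cdot)$ is equivalent to the law of $E+\sum_{l=1}^{2n}\pm g_lg_l^\top$.

At least $n$ of the signs agree, so this law has a density. When exactly $n$ signs are positive, the sum is a difference of two independent full-rank Wishart matrices, and its density is positive on $\mathbb S^n$. Thus $P^{2n}(E,\cdot)$ is equivalent to Lebesgue measure for every $E$, and (F1) applies. ∎

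### 4.2 Cauchy Curvatures and the Failure of Averaging

**Theorem 4.2 (Cauchy identity).** *Let Assumption 1 hold, and let $(G^k)$ be the stationary unsafeguarded recursion. Let $\bar G=\sum_k\alpha_kG^k$ be any deterministic finite convex combination, possibly a single iterate. Then*
$$
d^\top\bar Gd\sim\mathrm{Cau}(d^\top Hd,\ d^\top\Gamma d)\qquad(d\ne0), \tag{8}
$$
$$
\mathbb E(\bar G+\zeta I)^{-1}=(H+i\Gamma+\zeta I)^{-1}\qquad(\operatorname{Im}\zeta>0). \tag{9}
$$
*In particular, $\mathbb E\mu_{\bar G}=\nu$, and the expected number of negative eigenvalues is $\pi^{-1}\sum_j\arg(h_j+i\gamma_j)$.*

*Proof.* Since $\Gamma\Sigma\Gamma=\Omega$, the real and imaginary parts of $p^k$ are independent Gaussian vectors with equal covariances. Therefore $e^{-i\varphi/2}p^k$ has the same law as $p^k$ for each real $\varphi$.

The substitution $(S,p)\mapsto(e^{i\varphi}S,e^{-i\varphi/2}p)$ multiplies $w$ by $e^{i\varphi/2}$. By (5), it multiplies $S^+$ by $e^{i\varphi}$. Because $\Pi$ has a density, $e^{i\varphi}S^0$ almost surely has no eigenvalue $1$, so it corresponds through (4) to a real symmetric matrix.

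Start the recursion at that matrix and drive it with the rotated pairs. Its unitary form is $(e^{i\varphi}S^k)$, which is stationary. Uniqueness of $\Pi$ now shows that the processes $(e^{i\varphi}S^k)$ and $(S^k)$ have the same law.

For $|\omega|<1$, define
$$
\bar G(\omega)=H+i\,\Gamma^{1/2}\sum_k\alpha_k(I+\omega S^k)(I-\omega S^k)^{-1}\,\Gamma^{1/2}.
$$
Each $S^k$ has a real orthonormal eigenbasis and unimodular eigenvalues. Hence $\operatorname{Im}\bar G(\omega)\succ0$.

Take $F(G)=\exp(i\tau d^\top Gd)$ with $\tau>0$, or $F(G)=(G+\zeta I)^{-1}$. In both cases, $F(\bar G(\omega))$ is bounded and holomorphic in the disc. It extends continuously to all but finitely many points of the circle. The mean value property and dominated convergence give
$$
\frac1{2\pi}\int_0^{2\pi}F\bigl(\bar G(e^{i\varphi})\bigr)\,d\varphi=F(\bar G(0))=F(H+i\Gamma).
$$
Every $\bar G(e^{i\varphi})$ has the law of $\bar G$, so $\mathbb EF(\bar G)=F(H+i\Gamma)$.

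The first choice of $F$ gives the characteristic function of the law in (8), and the second gives (9). The remaining claims follow from (3) and from $\mathrm{Cau}(h,\gamma)((-\infty,0))=\arg(h+i\gamma)/\pi$. ∎

**Corollary 4.1 (Two averages).** *Under Assumption 1, run the unsafeguarded recursion from any $G^0$. As $m\to\infty$, the average $m^{-1}\sum_{k<m}d^\top G^kd$ converges in distribution to the law in (8). In contrast, for every $\tau>0$,*
$$
\Bigl(\frac1m\sum_{k<m}(G^k+i\tau I)^{-1}\Bigr)^{-1}\longrightarrow H+i(\Gamma+\tau I)\qquad\text{almost surely.}
$$

*Proof.* By Theorem 4.1, the law of $(G^k)_{k\ge k_0}$ approaches that of the stationary process in total variation as $k_0\to\infty$. For fixed $k_0$, the first $k_0$ terms vanish from the average as $m\to\infty$. The first claim follows from (8).

The stationary process is ergodic because $\Pi$ is unique. Birkhoff's theorem and (9) give the second claim for $\Pi$-almost every start. It extends to every start because the law of $G^{2n}$ is absolutely continuous with respect to $\Pi$. ∎

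Thus the arithmetic mean of the SR1 matrices is inconsistent, while the real part of their shifted harmonic mean recovers $H$.

**Remark 4.1 (Separate models).** Suppose that several functions are modelled by independent stationary recursions, with $\Sigma=I/n$ and noise scales $\Gamma_r$. If the models are combined with multipliers $\lambda_r$, then by (8) the directional errors have Cauchy scale $d^\top(\sum_r|\lambda_r|\Gamma_r)d$. A single recursion applied to the combined secants, with independent noises, has noise scale $(\sum_r\lambda_r^2\Gamma_r^2)^{1/2}$. For $m$ equal terms, separate independent models are worse by exactly $\sqrt m$.

### 4.3 Size of the Error and Positive Definiteness

**Proposition 4.1 (Amplification by the dimension).** *Let $\Sigma$ be a multiple of $I$, let $\Gamma=\gamma I$, and let $G\sim\Pi$. For $t>0$,*
$$
1-\frac{2n}{\pi}\arctan\frac\gamma t\ \le\ \mathbb P(\|G-H\|\le t)\ \le\ \exp\Bigl(-\frac n\pi\arctan\frac\gamma t\Bigr).
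$$
*If $H\succ0$, then*
$$
1-\frac\gamma\pi\operatorname{tr}H^{-1}\ \le\ \mathbb P(G\succ0)\ \le\ \exp\Bigl(-\frac n{2\pi}\arctan\frac{\gamma}{\|H\|}\Bigr).
$$

*Proof.* By (6), the eigenvalues of $G-H$ are $\gamma\tan\theta_j$, where the points $e^{2i\theta_j}$ form a COE sample.

Let $q$ be the probability that an arc occupying a fraction $a$ of the circle contains none of these points. Markov's inequality gives $q\ge1-na$. If two independent COE samples both miss the arc, so does the CUE sample in (F2). The Bernoulli representation then gives $q^2\le e^{-na}$.

The first pair of bounds follows with $a=(2/\pi)\arctan(\gamma/t)$. If $G\succ0$, then $G-H$ has no eigenvalue below $-\|H\|$. This gives the second upper bound, with $a=\pi^{-1}\arctan(\gamma/\|H\|)$. Finally, Theorem 4.2 bounds the expected number of negative eigenvalues of $G$ by $(\gamma/\pi)\operatorname{tr}H^{-1}$. Markov's inequality gives the remaining bound. ∎

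Each secant has noise of relative size $\gamma$, but the learned matrix has error of order $n\gamma$. If the spectrum of $H$ stays in a compact subset of $(0,\infty)$, then $\mathbb P(G\succ0)\to1$ if and only if $n\gamma\to0$.

### 4.4 Concentration of Mini-Batch Secants

**Lemma 4.1 (Mini-batches satisfy Assumption 2).** *Let the pairs be drawn as in (1)–(2), independently of the past. Suppose that*
$$
b\le Kn,\qquad\|H\|\le K,\qquad K^{-1}I\preceq\Gamma^2\preceq KI,\qquad\max_\ell\|H_\ell-H\|_*\le Kb.
$$
*Then Assumption 2 holds.*

*Proof.* Condition (U1) is immediate. To prove (U2), condition on $\mathcal F_k$ and assume $\delta\le1$. Below, $c>0$ depends only on $K$.

For the sampled indices $\ell_1,\dots,\ell_b$, put $Z_l=(H_{\ell_l}-H)/b$ and $D_l=Z_1+\dots+Z_l$. Then $\xi=D_bs$, $\|Z_l\|_*\le K$ and $\mathbb EZ_l^2=\Gamma^2/b$. With $t=n^{1/5}$, (F3) gives
$$
\mathbb P\bigl(\max_l\|D_l\|>t\bigr)\le2nb\,e^{-ct}.
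$$

In block notation, $z^\top Bz=s^\top\widetilde Bs$, where
$$
\widetilde B=B_{11}+B_{12}D_b+D_bB_{21}+D_bB_{22}D_b.
$$
If $\|D_b\|\le t$, then $\|\widetilde B\|\le4t^2$. Conditionally on such a batch, (F4) gives $|s^\top\widetilde Bs-n^{-1}\operatorname{tr}\widetilde B|\le\delta/2$, except with probability $2e^{-c\delta^2n^{1/5}}$.

Next, $\operatorname{tr}\widetilde B-n\operatorname{tr}(B\operatorname{diag}(\Sigma,\Omega))$ is the final value of the martingale
$$
\operatorname{tr}\bigl((B_{12}+B_{21})D_l\bigr)+\operatorname{tr}\bigl(B_{22}(D_l^2-l\,\Gamma^2/b)\bigr),\qquad 0\le l\le b.
$$
Stop this martingale when $\|D_l\|$ first exceeds $t$. Its increments are then bounded by $2K+2Kt+2K^2$. By Azuma's inequality and $b\le Kn$, its final modulus exceeds $\delta n/2$ with probability at most $2e^{-c\delta^2n^{3/5}}$.

For large $n$, the three failure probabilities sum to at most $e^{-2n^{1/6}}$. ∎

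### 4.5 Universality under Arbitrary Safeguards

The exact rotation symmetry used in Theorem 4.2 is now unavailable. It is replaced by the decay of all normalized traces that involve $S$ but not $S^*$. For a tuple $A=(A_1,\dots,A_j)$ of complex contractions, define
$$
W(S;A)=\frac1n\operatorname{tr}(SA_1SA_2\cdots SA_j),\qquad\text{so that } |W(S;A)|\le1.
$$

**Lemma 4.2 (Decay of traces).** *Let Assumption 2 hold. For every $j\ge1$ and $\eta>0$, there is $T=T(K,j,\eta)$ with the following property. Let $\mathcal A_n$ be deterministic sets of polynomially many tuples of contractions, each of length at most $j$. Then, with probability tending to one,*
$$
|W(S^k;A)|\le\eta\qquad\text{for all }A\in\mathcal A_n\text{ and all }k\le e^{n^{1/6}}\text{ with }J_k\ge Tn.
$$

*Proof.* *Step 1: quadratic forms.* Testing $\Gamma\Sigma\Gamma=\Omega$ on eigenvectors of $\Gamma$ gives $K^{-1}I\preceq\Gamma\preceq KI$. Put
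$$
\Lambda_0=2\Gamma^{1/2}\Sigma\Gamma^{1/2},\qquad\Lambda=\Lambda_0/\operatorname{tr}\Lambda_0,\qquad L=K^4.
$$
Then $\operatorname{tr}\Lambda=1$ and $L^{-1}I\preceq n\Lambda\preceq LI$. Divide $p$ by $(\operatorname{tr}\Lambda_0)^{1/2}$, which leaves (5) unchanged.

Fix $k$, and let $B$ be an $\mathcal F_k$-measurable complex contraction. Apply (U2) to real and imaginary parts. Since $\Gamma^{-1/2}\Omega\Gamma^{-1/2}=\Gamma^{1/2}\Sigma\Gamma^{1/2}$, the forms $p^\top Bp$ and $p^*B\bar p$ concentrate at $0$. The forms $p^*Bp$ and $p^\top B\bar p$ concentrate at $\operatorname{tr}(\Lambda B)$. Moreover,
$$
p^\top w=\|p\|^2-p^\top Sp,\qquad w^\top Bw=p^*B\bar p-p^*BSp-p^\top SB\bar p+p^\top SBSp.
$$
Write $\beta(B)=w^\top Bw/(p^\top w)$. For fixed $\delta\in(0,1)$ and large $n$, it follows that
$$
|p^\top w-1|\le\delta,\qquad\bigl|\beta(B)+\operatorname{tr}(S\Lambda B)+\operatorname{tr}(SB\Lambda)\bigr|\le\delta, \tag{10}
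$$
except with conditional probability $O(e^{-2n^{1/6}})$. On this event, $|\beta(B)|\le3$.

*Step 2: one accepted update.* Let $A$ have length $j$. Substituting (5) in each position gives
$$
W(S^+;A)=W(S;A)+\frac1n\sum_{\emptyset\ne\mathcal I\subseteq\{1,\dots,j\}}\ \prod_{l\in\mathcal I}\beta(B_{l,\mathcal I}). \tag{11}
$$
Here $B_{l,\mathcal I}=A_lSA_{l+1}\cdots SA_{l'-1}$, where $l'$ is the cyclic successor of $l$ in $\mathcal I$. Suppose that (10) holds for all these matrices.

Put $\rho=1-1/(Ln)$, and define
$$
\mathcal DA=\bigl(\rho^{-2}(I-\Lambda)A_l(I-\Lambda)\bigr)_{l=1}^j.
$$
This is again a tuple of contractions. Expand $\rho^{2j}W(S;\mathcal DA)$ in powers of $\Lambda$. The constant term is $W(S;A)$. By (10), the linear terms equal the singleton terms of (11), up to $j\delta/n$. The higher terms are $O(n^{-2})$, since $\|\Lambda\|\le L/n$.

If $|\mathcal I|\ge2$, then $(A_l,\dots,A_{l'-1})$ has length less than $j$. Form $A'$ from this tuple by multiplying its first entry on the left by $n\Lambda/L$. Form $A''$ by multiplying its last entry on the right by $n\Lambda/L$. Call all tuples obtained in this way the *children* of $A$. There are at most $2j^2$ of them, and (10) gives
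$$
|\beta(B_{l,\mathcal I})|\le\delta+L|W(S;A')|+L|W(S;A'')|.
$$
Use this bound for one factor in each product and the bound $3$ for the others. For a constant $C=C(K,j)$, the result is
$$
|W(S^+;A)|\le\rho\,|W(S;\mathcal DA)|+\frac Cn\Bigl(\delta+\frac1n+\max_{A'\text{ child of }A}|W(S;A')|\Bigr). \tag{12}
$$

*Step 3: induction on $j$.* Tuples of length one have no children, so the following argument also covers the base case. Choose $T_1$, $\delta$ and $\eta'$ such that
$$
e^{-T_1/L}+CL(2\delta+\eta')\le\eta,
$$
and put $m=\lceil T_1n\rceil$.

The tuples $\mathcal D^rA$, with $A\in\mathcal A_n$ and $0\le r\le m$, are deterministic and polynomially many. So are their children. A union bound shows that, with probability tending to one, (10) holds at every $k\le e^{n^{1/6}}$ for every matrix $B_{l,\mathcal I}$ formed from $S^k$ and these tuples. This event covers all proposed updates, whichever of them are accepted.

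By induction, there is $T'=T'(K,j,\eta')$ such that, with probability tending to one, all children satisfy $|W(S^k;A')|\le\eta'$ whenever $k\le e^{n^{1/6}}$ and $J_k\ge T'n$. For $j=1$, take $T'=0$.

Set $T=T'+T_1+1$. If $J_k\ge Tn$, apply (12) backwards through the last $m$ accepted updates. For large $n$,
$$
|W(S^k;A)|\le\rho^m+\frac{C}{n(1-\rho)}(2\delta+\eta')\le\eta.\qquad∎
$$

**Theorem 4.3 (Universal Cauchy spectrum).** *Let Assumption 2 hold. For every $\eta>0$, there is $T=T(K,\eta)$ such that, for any initial matrices and any skipping rule, with probability tending to one,*
$$
\sup_{x\in\mathbb R}\bigl|\mu_{G^k}((-\infty,x])-\nu((-\infty,x])\bigr|\le\eta\qquad\text{for all }k\le e^{n^{1/6}}\text{ with }J_k\ge Tn.
$$

*Proof.* Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and put
$$
Y=\Gamma^{-1/2}(H+\zeta I)\Gamma^{-1/2},\qquad Q=(Y-iI)(Y+iI)^{-1}.
$$
For every complex vector $x$,
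$$
\|(Y+iI)x\|^2-\|(Y-iI)x\|^2=4\operatorname{Im}\zeta\ x^*\Gamma^{-1}x.
$$
Since $Y$ and $\Gamma$ are bounded, $\|Q\|\le q<1$ for some $q=q(K,\zeta)$. Equation (4) gives $X+Y=(Y+iI)(I-QS)(I-S)^{-1}$. Therefore
$$
(G+\zeta I)^{-1}=\Gamma^{-1/2}(I-S)\sum_{r\ge0}(QS)^r\,(Y+iI)^{-1}\Gamma^{-1/2}.
$$

The only term free of $S$ is $(H+i\Gamma+\zeta I)^{-1}$. The normalized trace of every other term is a bounded multiple of some $W(S;A)$ with $A$ deterministic. The series converges geometrically, uniformly in $n$. Truncate it and apply Lemma 4.2. By (3), for $T$ large enough, the transforms $\int(x+\zeta)^{-1}d\mu_{G^k}$ and $\int(x+\zeta)^{-1}d\nu$ agree to any prescribed accuracy on any prescribed finite set of points $\zeta$.

It remains to show that some finite set and accuracy, depending only on $K$ and $\eta$, force the claimed bound. Let $\mathcal M$ be the weakly compact family of mixtures of $\mathrm{Cau}(h,\gamma)$ with $|h|\le K$ and $K^{-1}\le\gamma\le K$. It contains $\nu$.

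If no such choice existed, there would be probabilities $\mu_m$ and $\nu_m\in\mathcal M$ whose distribution functions differ by more than $\eta$, although their transforms differ by at most $1/m$ at the first $m$ points of a dense sequence in the upper half-plane. Along a subsequence, $\nu_m$ converges weakly to some $\nu_\infty\in\mathcal M$. The continuity theorem for Stieltjes transforms gives $\mu_m\to\nu_\infty$ as well. Since $\nu_\infty$ has no atoms, both distribution functions converge uniformly. This is a contradiction. ∎

The order $n$ in the condition $J_k\ge Tn$ cannot be reduced. A rank-one update changes the spectral distribution function by at most $1/n$.

**Corollary 4.2 (The safeguards).**

*(a) Let Assumption 2 hold, and suppose that the skipping rule enforces $\|G^k\|_F\le M\sqrt n$ for a fixed $M$. This includes a spectral cap $\|G^k\|\le M$. Then there is $T=T(K,M)$ such that, with probability tending to one, fewer than $Tn$ of the first $\lfloor e^{n^{1/6}}\rfloor$ updates are accepted.*

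*(b) In the setting of Lemma 4.1, suppose that updates are skipped only at PAGE refreshes, which have a fixed probability $p_{\rm ref}<1$, or when $|v^\top s|\le\kappa\|v\|\|s\|$, where $0\le\kappa\le10^{-3}n^{-1/2}$. Then there is $C=C(K,\eta,p_{\rm ref})$ such that, with probability tending to one, the bound of Theorem 4.3 holds for all $Cn\le k\le e^{n^{1/6}}$.*

*Proof.* (a) For $R>0$,
$$
\mu_{G^k}((R,\infty))\le\frac{M^2}{R^2},\qquad\nu((R,\infty))\ge\frac1\pi\arctan\frac1{K(R+K)}.
$$
Choose $R$ so that the second bound exceeds the first. Apply Theorem 4.3 with $\eta$ smaller than their difference.

(b) Write $v=Ds$, where $D$ is the mini-batch Hessian minus $G^k$. By Lemma 3.1 and (10), the conditional probability that $D=0$ tends to zero uniformly in $k$.

Fix $D\ne0$ and put $g=\sqrt n\,s$. The variable $g^\top Dg$ has second moment at least $2\|D\|_F^2$. By Gaussian hypercontractivity, its fourth moment is at most $81$ times its squared second moment. The Paley–Zygmund and Markov inequalities give
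$$
\mathbb P\bigl(|g^\top Dg|>\|D\|_F\bigr)\ge\frac1{324},\qquad\mathbb P\bigl(\kappa\|Dg\|\|g\|>\|D\|_F\bigr)\le\kappa\sqrt n.
$$
For large $n$, every update is thus accepted with conditional probability at least $(1-p_{\rm ref})/500$. For a suitable integer $C$, Azuma's inequality gives $J_{Cn}\ge Tn$ with probability tending to one. Theorem 4.3 completes the proof. ∎

**Remark 4.2 (The tails come from the update).** Apply the Powell symmetric Broyden update to the same mini-batch pairs. With $u=s/\|s\|$, $P=I-uu^\top$ and $D_b$ as in Lemma 4.1, its error satisfies
$$
E^+=PEP+(D_b-PD_bP).
$$
As in the noiseless analysis of [23], the two terms are orthogonal. Hence $\|E^+\|_F^2\le\|E\|_F^2-\|Eu\|^2+2\|D_bu\|^2$, and
$$
\limsup_{k\to\infty}\mathbb E\|G^k-H\|_F^2\le2\operatorname{tr}\Gamma^2.
$$
This is twice the mean-square error of one mini-batch Hessian. The heavy tails are therefore caused by SR1 and are not forced by the data.

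## 5 Illustrative Example

The figures in this section are evaluations of the limit formula. No simulations are reported.

Consider least squares with $H_\ell=a_\ell a_\ell^\top$ and $\|a_\ell\|^2=n$. Suppose that $b/n$ and the eigenvalues $h_j$ of $H$ stay in a compact subset of $(0,\infty)$. No distributional assumption is made on the data. Then $\|H_\ell-H\|_*\le2n$ and $\Gamma^2=(nH-H^2)/b$, so Lemma 4.1 applies. Since $\Gamma$ commutes with $H$,
$$
\nu=\frac1n\sum_{j=1}^n\mathrm{Cau}\Bigl(h_j,\sqrt{h_j(n-h_j)/b}\Bigr).
$$
The PCA objective has the same component Hessians up to the factor $-2$.

For whitened data, $H=I$, and the limiting fraction of negative SR1 eigenvalues is $\pi^{-1}\arctan\sqrt{n/b}$.

| $b/n$ | 1 | 2.56 | 10 | 100 |
|---|---|---|---|---|
| Negative eigenvalues | 25.0% | 17.8% | 9.7% | 3.2% |

The ratio $2.56$ is that of the dense benchmark in [1]. Every mini-batch Hessian here is positive semidefinite, so all of this negative curvature is created by the update.

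## 6 Conclusion and Future Scope

With random directions and Gaussian secant noise, SR1 converges to an explicit reversible equilibrium. Its directional curvatures are Cauchy, and arithmetic averaging does not improve them. In high dimension, actual mini-batches produce the same spectrum. Over a superpolynomial horizon, a skipping safeguard can avoid that spectrum only by accepting $O(n)$ updates in total.

The main open case is that of directions depending on the current matrix, such as the SQCQP steps of [1], for which (U2) need not hold. The operator-norm and averaging results have been proved only for Gaussian pairs, and their extension to mini-batches is also open. A further question is the total-variation mixing time of the chain in Theorem 4.1.
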